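# Heat Flow Generically Leaves Every Lower-Dimensional Restricted Boltzmann Model with Two or More Hidden Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

A binary restricted Boltzmann machine with $n$ visible and $m$ hidden units has codimension $d=2^n-(n+1)(m+1)$ when this number is positive. We prove that if $m\ge2$ and $d\ge1$, every nonzero Markov generator moves a generic law out of the algebraic closure of the model immediately. This was known for bit-flip heat flow with two hidden units, and neither condition can be dropped. For $d\ge2$ and any fixed nonzero flip rates, almost every heat trajectory never returns. For $d\ge n+1$, one polynomial nonvanishing condition excludes return for all nonzero rates and all positive times. In the hypersurface case $(n,m)=(4,2)$, returns occur on an open set of parameters and rates. Finally, for fixed $m$, fixed small positive time and large $n$, we construct laws whose unit-rate evolution needs at least $2^m-1$ hidden units for accurate approximation in total variation.

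## 1 Models, Markov flows, and the result

We use the notation of Ferudun [1]. For $x\in\{0,1\}^n$ and $\theta=(a_i,c_j,w_{ji})$, put

$$z_j(x)=\prod_{i=1}^n w_{ji}^{x_i},\qquad f_\theta(x)=\prod_{i=1}^n a_i^{x_i}\prod_{j=1}^m\bigl(1+c_jz_j(x)\bigr),\qquad p_\theta=\frac{f_\theta}{\sum_x f_\theta(x)}.$$

The laws $p_\theta$ with positive $\theta$ form the restricted Boltzmann machine (RBM) $\mathcal R^+_{n,m}$. Its Euclidean closure is $\overline{\mathcal R}_{n,m}$, and its complex projective Zariski closure is $V_{n,m}$. Write $\widehat V$ for the affine cone over $V_{n,m}$ in $E=\mathbb C^{\{0,1\}^n}$, and set

$$N=(n+1)(m+1),\qquad d=2^n-N.$$

Montúfar and Morton [2] proved that $V_{n,m}$ has codimension $\max(d,0)$.

A *Markov generator*, acting on mass functions, is a real matrix with nonnegative off-diagonal entries and zero column sums. Heat flow with rates $\kappa_i\ge0$ is the special case

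$$X_if(x)=f(x\oplus e_i),\qquad L_\kappa=\sum_i\kappa_i(X_i-\mathrm{Id}),\qquad T_t=\exp(tL_\kappa).$$

**Theorem 1.** *Let $m\ge2$.*

*(a) Suppose $d\ge1$. For every nonzero Markov generator $L$ there is a nonzero real polynomial $Q_L$ with the following property. If $\theta$ is positive and $Q_L(\theta)\ne0$, then for some $\varepsilon_\theta>0$,*

$$[e^{tL}p_\theta]\notin V_{n,m}\qquad(0<t<\varepsilon_\theta).$$

*(b) Suppose $d\ge2$. For every nonzero rate vector $\kappa$ and Lebesgue-almost every positive $\theta$,*

$$[T_tp_\theta]\notin V_{n,m}\qquad\text{for all }t>0.\tag{1}$$

*(c) Suppose $d\ge n+1$. There is a nonzero real polynomial $Q$, depending only on $n$ and $m$, such that every positive $\theta$ with $Q(\theta)\ne0$ satisfies (1) for all nonzero rate vectors simultaneously.*

The range in (a) is exact. Heat flow preserves the model when $m\le1$ [1, Proposition 2], and $V_{n,m}$ is the whole space when $d\le0$. Proposition 9 shows that (b) fails for $(n,m)=(4,2)$, where $d=1$. For each $n$, part (c) covers all the widths in (a) with at most one exception.

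The closest earlier result is [1, Theorem 1]. It is the case $m=2$, $L=L_\kappa$ of (a), with all rates positive when $n>4$. For $m=2$ and $n\ge5$, part (c) removes its time restriction and makes its polynomial independent of the rates.

The algebraic framework is due to Cueto, Morton and Sturmfels [3]. We take from [2] the comparison of RBM tangent spaces with those of secant varieties, whose dimensions were found in [4]. Part (a) follows from a computation of the symmetry Lie algebra of $\widehat V$. For secant varieties, such algebras are studied in [5, 6].

## 2 Many visible units: an explicit obstruction

When $n\ge2m+1$, a polynomial excluding return can be written down. Heat flow sends a bit with log-odds $y$ to one with log-odds

$$\psi(y)=\log\frac{\eta+e^y}{1+\eta e^y},\qquad\text{where }\eta=\tanh(\kappa_it),\qquad \psi'(y)=\frac{1-\eta^2}{1+\eta^2+2\eta\cosh y}.\tag{2}$$

For a set $I$ of $m$ visible units, let $W_I$ be the square matrix with entries $\prod_{k\in I}\prod_jw_{jk}^{x_kh_j}$, indexed by $x\in\{0,1\}^I$ and $h\in\{0,1\}^m$. Its determinant is a nonzero polynomial. Indeed, if the weights different from $1$ form a perfect matching, $W_I$ is a Kronecker product of invertible matrices.

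**Proposition 2.** *Let $m\ge2$, let $I,J,\{i\}$ be disjoint with $|I|=|J|=m$, and let $\theta$ be positive with*

$$\det W_I\,\det W_J\,(w_{1i}-1)(w_{2i}-1)\Bigl(a_i^2\prod_jw_{ji}-1\Bigr)\ne0.$$

*Then (1) holds for every rate vector with $\kappa_i>0$.*

*Proof.* We use simultaneous diagonalization of tensor slices, as in [7]. For $f\in E$, let $P_b$ be the matrix of values of $f$ with rows $x_I$, columns $x_J$, $x_i=b$, and all other bits zero. If $f=\sum_h\prod_k\xi_{kh}(x_k)$ is a sum of $2^m$ products, then

$$P_b=A\operatorname{diag}(\lambda_h\xi_{ih}(b))B^T,$$

where $A$, $B$ and $\lambda_h$ do not depend on $b$. When $P_0$ is invertible, the eigenvalues of $P_1P_0^{-1}$ are therefore $\xi_{ih}(1)/\xi_{ih}(0)$.

For an RBM with complex parameters these are $a_i\prod_jw_{ji}^{h_j}$. Pairing $h$ with its complement splits them into pairs with a common product. The image of the complex parametrization is Euclidean dense in $\widehat V$. Hence such a pairing exists at every point of $\widehat V$ where $P_0$ is invertible.

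For $T_tf_\theta$, the matrices $A,B$ are $W_I,W_J$ multiplied by invertible matrices, and the diagonal factor is positive. So $P_0$ is invertible, and the eigenvalues are $e^{\psi(y_h)}$ with $y_h=\log a_i+\sum_jh_j\log w_{ji}$. By hypothesis, the $y_h$ are symmetric about a number $\mu\ne0$ and take at least three values.

A pairing with constant sum matches the $k$th smallest value with the $k$th largest. Since $\psi$ is increasing, it would force $\psi(\mu+s)+\psi(\mu-s)$ to agree at two values of $s\ge0$. By (2), this function is strictly monotone on $s\ge0$. $\square$

## 3 Transversality certificates

Assume from now until the end of Section 4 that $m\ge2$ and $d\ge1$. Then either $n\ge5$ or $(n,m)=(4,2)$. *Generic* means outside a proper algebraic subset.

Call a complex parameter *admissible* if all $a_i,w_{ji}$ are nonzero and $f=f_\theta$ vanishes nowhere. The value $c_j=0$ is allowed. Let $\mathcal A\subset E$ be the space of affine functions of $x$, and put

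$$s_j=\frac{z_j}{1+c_jz_j},\qquad \Sigma_\theta=\mathcal A+\sum_j\mathcal As_j,\qquad \Sigma^0_w=\mathcal A+\sum_j\mathcal Az_j.$$

If all $c_j\ne0$, the derivative of $(\lambda,\theta)\mapsto\lambda f_\theta$ at $\lambda=1$ has image $f\Sigma_\theta$. For generic $\theta$ this is the tangent space of $\widehat V$ at $f$, of dimension $N$. For an operator $L$, let $\overline L$ be the class of $Lf/f$ in $E/\Sigma_\theta$.

Define $U_i=x_iX_i$, $D_i=(1-x_i)X_i$ and $Y_i=U_i-D_i$. Then

$$\frac{U_if}f=\frac{x_i}{a_i}\prod_j\bigl(1+c_j(w_{ji}^{-1}-1)s_j\bigr),\qquad \frac{D_if}f=a_i(1-x_i)\prod_j\bigl(1+c_j(w_{ji}-1)s_j\bigr).$$

When $c_j=0$ for $j\ge3$, it follows that

$$U_if/f\equiv c_1c_2\,u_is_1s_2,\qquad D_if/f\equiv c_1c_2\,v_is_1s_2\pmod{\Sigma_\theta},\tag{3}$$

where

$$u_i=\frac{\gamma_ix_i}{a_iw_{1i}w_{2i}},\qquad v_i=\gamma_ia_i(1-x_i),\qquad \gamma_i=(w_{1i}-1)(w_{2i}-1).$$

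The nonzero product functions form the cone over the Segre variety $(\mathbb P^1)^n$. Its tangent space at a nowhere vanishing product $z$ is $\mathcal Az$. We use the theorem of Catalisano, Geramita and Gimigliano [4] in the form given by Terracini's lemma: *for $n\ge5$, the tangent spaces at $k$ generic products span a space of dimension $\min(k(n+1),2^n)$.*

**Lemma 3.** *Let $n\ge5$. For generic $w$, $\dim\Sigma_w^0=N$, and the map*

$$\varphi:\mathcal A\to E/\Sigma_w^0,\qquad \ell\mapsto\ell z_1z_2,$$

*has rank $\min(d,n+1)$ and satisfies $\varphi(1)\ne0$. If $d\ge2$, then $\varphi(1),\varphi(x_i)$ are independent for every $i$.*

*Proof.* Consider the $(m+2)$-tuples of Segre points such that:

- the first $m+1$ tangent spaces span a space of dimension $N$;
- all $m+2$ span a space of dimension $\min(N+n+1,2^n)$;
- the last point lies outside the first span.

These tuples form a Zariski open set invariant under $\mathrm{PGL}_2^n$. It is nonempty by [4], and because products span $E$ while $N<2^n$.

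In the $i$th factor, the tuple $(1,z_1,\dots,z_m,z_1z_2)$ has coordinates $(1,w_{1i},\dots,w_{mi},w_{1i}w_{2i})$. The points $1,u,v,uv$ have the nonconstant cross-ratio

$$\frac{u(1-v)^2}{v(1-u)^2},$$

and the other $m-2$ coordinates are free. The $\mathrm{PGL}_2^n$-translates of these special tuples are thus dense among all tuples. So the special tuple lies in our open set for some $w$, and hence for generic $w$. This gives the first assertions.

If $d\ge2$, then $\varphi$ has rank at least two, so some $\varphi(x_i)$ is independent of $\varphi(1)$. This is an open condition on $w$. Permuting coordinates shows that it holds generically for each $i$. $\square$

**Lemma 4.** *Let $n\ge5$, fix $i$, and fix $\kappa\in\mathbb R^n$ with $\kappa_i\ne0$. For generic $\theta$:*

1. *$\overline{U_i}$ and $\overline{D_i}$ are not both zero;*
2. *if $d\ge2$, then $\overline{Y_i},\overline{L_\kappa}$ are independent;*
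3. *if $d\ge n+1$, then $\overline{Y_i},\overline{X_1},\dots,\overline{X_n}$ are independent.*

*Proof.* Append the relevant functions $Lf/f$ to the $N$ spanning functions of $\Sigma_\theta$. The resulting matrix is rational in $\theta$, so it suffices to obtain full column rank at one admissible parameter.

Take $w$ generic and $c=(\epsilon,\epsilon,0,\dots,0)$. Reduce the appended columns by (3), divide them by $\epsilon^2$, and let $\epsilon\to0$. Then $s_j\to z_j$. Since full rank is an open condition, it suffices to prove the assertions with $\varphi(u_k),\varphi(v_k)$ in place of $\overline{U_k},\overline{D_k}$. The identity operator has class zero.

The functions $u_i,v_i$ span $\langle1,x_i\rangle$, so Lemma 3 gives assertion 1. For assertion 2, regard

$$\varphi(u_i-v_i)\wedge\sum_k\kappa_k\varphi(u_k+v_k)$$

as a Laurent polynomial in $a_i$. Its constant term is $2\kappa_i\,\varphi(u_i)\wedge\varphi(v_i)$, which is nonzero by Lemma 3.

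For assertion 3, choose $a$ so that every $u_k+v_k$ is nonconstant. Together with $u_i-v_i$, these functions form a basis of $\mathcal A$, and $\varphi$ is injective. $\square$

**Lemma 5.** *A fixed function that lies in $\Sigma^0_w$ for generic $w$ is affine.*

*Proof.* Such functions form a vector space $\mathcal U$, whose elements we write as multilinear polynomials. Coordinate permutations and invertible substitutions $x_i\mapsto\alpha x_i+\beta$ preserve the Segre variety and fix the function $1$. They therefore preserve $\mathcal U$. Scalings show that $\mathcal U$ is spanned by monomials, and translations show that it contains their divisors. If $\mathcal U\ne\mathcal A$, it thus contains every $x_ix_k$.

Suppose so. For generic products $z_0,\dots,z_m$, put $\mathcal S=\sum_{j=0}^m\mathcal Az_j$. Applying the supposition to the ratios $z_l/z_j$ gives $x_ix_kz_j\in\mathcal S$ for all $i,j,k$. Thus the derivatives of the spanning functions of $\mathcal S$ with respect to all weights lie in $\mathcal S$. As a map to a Grassmannian, $\mathcal S$ has zero derivative and is locally constant. It then contains an open set of products $z_0$, and these span $E$. This contradicts $N<2^n$. $\square$

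The case $(4,2)$ is the exception in [4], and we treat it at the integer witness of [1]. For disjoint sets $S,R$ of visible units, define

$$L_{S,R}=\prod_{i\in R}(1-2x_i)\prod_{i\in S}U_i.$$

**Lemma 6.** *Let $(n,m)=(4,2)$, all $a_i=c_j=1$, $w_1=(3,1,2,2)$ and $w_2=(3,3,3,2)$. Then $\dim\Sigma_\theta=15$, and $\overline{L_{S,R}}\ne0$ unless $S=\emptyset$ and $|R|\le1$.*

*Proof.* The dimension is found in [1, Lemma 3]. We rederive it along a family needed later. Put $\zeta=3^{x_1+x_3}2^{x_4}$ and $r=1/(1+z_1)$, and consider

$$f^\sigma=a^{x_1}(1+z_1)\bigl(1+(2-(-1)^{x_2}\sigma)\zeta\bigr),\qquad a>0,\quad0<\sigma<2.\tag{4}$$

The witness is $a=\sigma=1$. Let $\mathcal A'$ be the affine functions of $(x_1,x_3,x_4)$. The products $1$ and $z_1$ differ in each of these three factors, so $\mathcal A'+\mathcal A'z_1$ has dimension eight. Dividing by $1+z_1$ shows that $\Sigma_\theta$ contains every function independent of $x_2$. These functions form the kernel of

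$$\Gamma g=b_\sigma\cdot\bigl(g|_{x_2=1}-g|_{x_2=0}\bigr),\qquad b_\sigma=\zeta^{-1}+4+(4-\sigma^2)\zeta.$$

Applying $\Gamma$ to $\mathcal A's_2$, $x_2s_2$, $x_2$ and $x_2s_1$ gives $\Gamma\Sigma_\theta=\mathcal A'+\langle\zeta,\zeta^{-1},b_\sigma r\rangle$. With vertices in lexicographic order, $\mathcal A'+\langle\zeta,\zeta^{-1}\rangle$ is the kernel of

$$\Pi=\begin{pmatrix}0&0&1&-1&-1&1&0&0\\1&-5&5&-1&-1&5&-5&1\end{pmatrix}.$$

Moreover,

$$\Pi(b_\sigma r)=-\left(\tfrac7{45},\tfrac{566}{585}\right)-(1-\sigma^2)\left(\tfrac{13}{140},\tfrac{2957}{5460}\right),\tag{5}$$

and the two displayed vectors are independent. Hence $\Sigma_\theta$ is the hyperplane

$$\det\bigl(\Pi(b_\sigma r),\Pi\Gamma g\bigr)=0.\tag{6}$$

At the witness, the mass vector and the normal to $f\Sigma_\theta$ from [1] are

$$\begin{aligned}f={}&(4,9,12,35,8,21,30,95,16,49,70,247,40,133,196,715),\\ \nu={}&(-22932,66885,15540,-37905,11466,-28665,-6216,13965,\\&\ -49875,6327,25480,-2695,19950,-2331,-9100,931).\end{aligned}$$

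Multiplication confirms that $\nu$ annihilates $f\Sigma_\theta$. We read the last assertion of the lemma for the standard representatives $S=\{1,\dots,k\}$, $R=\{k+1,\dots,k+l\}$ only. This is narrower than the assertion for arbitrary $S,R$, and it is all that is claimed or used. For these sets, $\nu^TL_{S,R}f$ takes the following values.

| | $l=0$ | $l=1$ | $l=2$ | $l=3$ | $l=4$ |
|---|---|---|---|---|---|
| $k=0$ | 0 | 0 | −2519832 | 6512688 | 2700880 |
| $k=1$ | −5028 | 142784 | −649196 | −1226524 | |
| $k=2$ | −17794 | 135436 | 242564 | | |
| $k=3$ | −28021 | −44779 | | | |
| $k=4$ | 3724 | | | | |

Only the first two entries vanish. $\square$

## 4 From rank to exit without return

Let $\mathfrak g$ be the Lie algebra of the group of invertible linear maps preserving $\widehat V$. Equivalently, $L\in\mathfrak g$ if the derivation $F\mapsto dF_f(Lf)$ preserves the ideal of $\widehat V$; see [5, Section 3.1].

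**Proposition 7.** *For $m\ge2$ and $d\ge1$, the algebra $\mathfrak g$ consists exactly of the multiplications by affine functions.*

*Proof.* The cone $\widehat V$ is preserved by coordinate permutations, by the flips $X_i$, and by multiplication by $\lambda\prod_ia_i^{x_i}$. In particular $\mathcal A\subseteq\mathfrak g$.

Conjugation by the last maps multiplies the $(x,y)$ entry of an operator by $\prod_ia_i^{x_i-y_i}$. So $\mathfrak g$ is a sum of weight spaces with weights in $\{-1,0,1\}^n$. Flips carry any weight to the indicator vector of a set $S$. An operator of that weight has the form $g\prod_{i\in S}U_i$, where $g$ is a function of the bits outside $S$. Flips of those bits translate $g$, and their joint eigenfunctions are the Walsh characters. This weight space of $\mathfrak g$ is therefore spanned by the $L_{S,R}$ that it contains.

Suppose $L_{S,R}\in\mathfrak g$. We must show that $S=\emptyset$ and $|R|\le1$. After a permutation, $S$ and $R$ are the standard representatives used in Lemma 6. Generically $\overline{L_{S,R}}=0$. Vanishing of minors extends this to every admissible $\theta$ with $\dim\Sigma_\theta=N$. For $n=4$, the table finishes the proof.

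For $n\ge5$, take $a=1$, $c=0$ and $w$ generic, so that $f=1$. By Lemmas 3 and 5, the function

$$L_{S,R}1=\prod_{i\in R}(1-2x_i)\prod_{i\in S}x_i$$

is affine. Thus $|S|+|R|\le1$, and only $L_{S,R}=U_i$ remains to be excluded. In that case $D_i=X_iU_iX_i$ also lies in $\mathfrak g$, contrary to Lemma 4. $\square$

The next lemma converts a return at an unknown time into a rank condition at time zero. We allow $L_\tau$ for every $\tau\in\mathbb R^n$.

**Lemma 8.** *Let $P\subseteq\mathbb R^n$ have basis $\tau^1,\dots,\tau^k$. Suppose that, for every coordinate $i$ not identically zero on $P$, the classes $\overline{Y_i},\overline{L_{\tau^1}},\dots,\overline{L_{\tau^k}}$ are generically independent. Then*

$$B_P=\{\theta>0:\ e^{L_\tau}f_\theta\in\widehat V\text{ for some }\tau\in P\setminus\{0\}\}$$

*has measure zero.*

*Proof.* The pairs $(\theta,\tau)$ in this definition form a real analytic subset of an open set, hence a countable union of analytic submanifolds [8]. Suppose $B_P$ is not null. By Sard's theorem, the projection to $\theta$ is a submersion somewhere on one of these submanifolds. We obtain an open set $\Omega$ and an analytic map $\tau:\Omega\to P\setminus\{0\}$ such that

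$$\Phi(\lambda,\theta)=\lambda Kf_\theta\in\widehat V,\qquad K=e^{L_{\tau(\theta)}}.$$

Shrink $\Omega$ so that one coordinate $\tau_i$ never vanishes, $\dim\Sigma_\theta=N$, and the assumed independence holds throughout. Extend $\Phi$ holomorphically near a real point. By the identity theorem its values remain in $\widehat V$.

The operators $L_\tau$ commute, so the derivative of $\Phi$ at $\lambda=1$ is

$$K(\dot f+L_{\dot\tau}f),$$

where $\dot f\in f\Sigma_\theta$ is the derivative of $\lambda f_\theta$ and $\dot\tau\in P\otimes\mathbb C$. If this vanishes, independence gives $\dot\tau=0$ and then $\dot f=0$. Thus $\Phi$ is an immersion in $N=\dim\widehat V$ variables. Its image is not contained in the singular locus. By the identity theorem again, $q=Kf_\theta$ is a smooth point for some $\theta\in\Omega$. At this point the derivative is onto the tangent space, so

$$T_q\widehat V\subseteq K\bigl(f\Sigma_\theta+\langle L_{\tau^1}f,\dots,L_{\tau^k}f\rangle\bigr).\tag{7}$$

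Let $Z_i$ be multiplication by $2x_i-1$. It belongs to $\mathfrak g$, so $Z_iq\in T_q\widehat V$. It anticommutes with $X_i$, commutes with the other flips, and satisfies $Z_iX_i=Y_i$. Hence

$$K^{-1}Z_iq=Z_ie^{2\tau_iX_i}f=\cosh(2\tau_i)\,Z_if+\sinh(2\tau_i)\,Y_if.$$

Since $Z_if\in f\Sigma_\theta$ and $\tau_i\ne0$, inclusion (7) puts $\overline{Y_i}$ in the span of the $\overline{L_{\tau^l}}$. This contradicts independence. $\square$

*Proof of Theorem 1.* (a) A nonzero Markov generator is not diagonal, so $L\notin\mathfrak g$ by Proposition 7. The ideal of $\widehat V$ is generated by real homogeneous polynomials. For one of them, say $F$, the polynomial $Q_L(\theta)=dF_{f_\theta}(Lf_\theta)$ is therefore nonzero. As in [1], the expansion

$$F(e^{tL}f_\theta)=tQ_L(\theta)+O(t^2)$$

gives the conclusion.

(b) Here $n\ge5$. Apply Lemma 8 with $P=\mathbb R\kappa$, using assertion 2 of Lemma 4.

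(c) Assertion 3 of Lemma 4 allows $P=\mathbb R^n$. The operator $e^{L_\tau}$ is a positive multiple of $\prod_i(\mathrm{Id}+\eta_iX_i)$, where $\eta_i=\tanh\tau_i$ ranges over $(-1,1)$. By the Tarski–Seidenberg theorem, $B_P$ is semialgebraic. A null semialgebraic set lies in the zero set of a nonzero real polynomial, which we take as $Q$. $\square$

**Proposition 9.** *There is a nonempty open set of positive pairs $(\theta,\kappa)$ for which $T_tp_\theta\in\mathcal R^+_{4,2}$ at some $t>0$.*

*Proof.* Use the family (4), and write $L_i=X_i-\mathrm{Id}$. It satisfies $e^{tL_2}f^\sigma=f^{\sigma e^{-2t}}$. By (3), $\Pi\Gamma(L_1f^\sigma/f^\sigma)=-8\sigma y$, where

$$y=\frac{\Pi(x_1r)}{9a}+a\,\Pi((1-x_1)r)=-\frac1{9a}\left(\tfrac3{28},\tfrac9{52}\right)+a\left(\tfrac2{15},\tfrac3{10}\right)\ne0.$$

The determinants of $\Pi(b_1r)$ with the two summands have opposite signs. Choose $a>0$ so that they cancel. By (5), $\det(\Pi(b_\sigma r),y)$ is then a nonzero multiple of $1-\sigma^2$.

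The parametrization has rank fifteen at $f^1$. Nearby positive parameters and scalings therefore fill a smooth real hypersurface patch $\{\phi=0\}$, with $d\phi\ne0$. By (6), the function $d\phi_{f^\sigma}(L_1f^\sigma)$ changes sign at $\sigma=1$.

Start at $f^{\sigma_0}$ with $\sigma_0$ slightly greater than $1$, and take $\kappa=(\epsilon,1,0,0)$. For $\sigma=\sigma_0e^{-2t}$ near $1$,

$$\phi(T_tf^{\sigma_0})=\epsilon t\,d\phi_{f^\sigma}(L_1f^\sigma)+O(\epsilon^2).$$

For small $\epsilon>0$ this has opposite signs at two positive times. The signs persist under small changes of $\theta$ and $\kappa$, including changes that make all rates positive. The intermediate value theorem gives a return to the patch. $\square$

## 5 Distance from wider models

Theorem 1 gives no lower bound on the distance from the model. For suitable initial laws, that distance becomes large on the time scale $n^{-1/2}$, even if hidden units are added. Write $\|\cdot\|_{\rm TV}$ for half the $\ell^1$ norm.

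**Theorem 10.** *For each $m\ge2$ there are $C,c,t_0>0$ with the following property. For every $n\ge2^m$, some $p\in\mathcal R^+_{n,m}$ satisfies, for unit rates, $0<t\le t_0$ and every $M\ge0$,*

$$\|T_tp-p\|_{\rm TV}\le Ct\sqrt n,\qquad \inf_{q\in\overline{\mathcal R}_{n,M}}\|T_tp-q\|_{\rm TV}\ge1-\frac{M+1}{2^m}-Ce^{-cnt^2}.$$

*Proof.* Put $k=2^m$, and index hidden states by $h\in\{\pm1\}^m$. Form $B=\lfloor n/k\rfloor$ blocks of $k$ visible units, each block indexed by $g\in\{\pm1\}^m$. For a unit $i$ with label $g$, set $y_i(h)=1+\sum_jg_jh_j$. For the remaining units set $y_i(h)=0$.

The joint law proportional to $\exp\sum_ix_iy_i(h)$ defines an RBM law $p$. Its hidden marginal is uniform, since changing $h$ only permutes the values $y_i(h)$ within each block. Thus

$$T_tp=\frac1k\sum_hP_h,$$

where $P_h$ is the product law with log-odds vector $\xi_h=(\psi(y_i(h)))_i$.

By (2), $\psi(y)=y-2t\sinh y+O(t^2)$ for $|y|\le m+1$. The relative entropy between each $P_h$ and its initial value is therefore $O(nt^2)$. Pinsker's inequality gives the first bound.

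The matrix $\Psi=(\psi(1+\sum_jg_jh_j))_{g,h}$ is diagonalized by the Walsh characters. The eigenvalue of a character of degree $l$ is $k+O(t)$ for $l\le1$. For $l\ge2$ it is

$$-kt\,\bigl(e-(-1)^le^{-1}\bigr)(\sinh1)^l(\cosh1)^{m-l}+O(t^2).$$

We can thus choose $t_0\le1$ so that

$$\|\Psi\alpha\|_2\ge t\|\alpha\|_2\qquad(0<t\le t_0).\tag{8}$$

For the second bound we may assume $M+2\le k$ and, by continuity, $q\in\mathcal R^+_{n,M}$. Then $q$ is a mixture of $2^M$ products whose log-odds vectors lie in an affine space $H$ of dimension at most $M$. Put

$$\Delta(\xi,\xi')=\sum_i\min(1,|\xi_i-\xi_i'|^2).$$

Call $h$ *near* if $\Delta(\xi_h,\xi_h')<Bt^2/k$ for some $\xi'_h\in H$.

At most $M+1$ states are near. Otherwise, $M+2$ near states admit a relation $\sum_h\alpha_h\xi_h'=0$ with $\|\alpha\|_2=1$. On each block, (8) and the Cauchy–Schwarz inequality give

$$t^2\le\Bigl\|\sum_h\alpha_h(\xi_h-\xi'_h)\Bigr\|^2_{\rm block}\le\sum_h\|\xi_h-\xi_h'\|^2_{\rm block}.$$

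Since $t\le1$, the lower bound survives truncating each squared difference at $1$. Summing over blocks gives $\sum_h\Delta(\xi_h,\xi_h')\ge Bt^2$, a contradiction.

Two bit laws with log-odds $y,y'$, where $|y|\le m+1$, have Hellinger affinity at most $\exp(-\beta\min(1,|y-y'|^2))$ for some $\beta=\beta(m)>0$. Affinity multiplies over coordinates and bounds the overlap $\sum_x\min(P,P')$. Since $|\psi(y)|\le|y|$, a state that is not near has overlap at most $e^{-\beta Bt^2/k}$ with each component of $q$. Therefore

$$1-\|T_tp-q\|_{\rm TV}=\sum_x\min(T_tp,q)\le\frac{M+1}k+k\,2^Me^{-\beta Bt^2/k}.$$

Finally use $M<k$ and $B\ge n/(2k)$. $\square$

For fixed $t\in(0,t_0]$ and large $n$, an error below $2^{-m-1}$ thus requires $M\ge2^m-1$, with no restriction on the approximating weights.

## 6 Scope and verification

Theorem 1(a), with the two invariant cases, decides heat invariance of $V_{n,m}$ for all $n$, $m$ and rates. The absence of returns is proved for heat flow only. We do not decide whether returns occur in the hypersurface cases other than $(4,2)$, and the threshold in (c) is not claimed to be optimal. When $d\le0$, invariance of $\overline{\mathcal R}_{n,m}$ is a question about inequalities and is not treated. Theorem 10 concerns the constructed laws, and its constants depend on $m$.

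The numerical work is confined to Lemma 6 and Proposition 9, and can be repeated by exact arithmetic from the displayed vectors. The witness and its normal $\nu$ come from [1]. The nonvanishing statement of Lemma 6 is asserted only for the representatives in its table, which suffices because $\mathfrak g$ is invariant under coordinate permutations.
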